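\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\newcommand{\Lin}{\textsc{LinMIN}}
\newcommand{\Fast}{\textsc{FastMIN}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\e}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Safety vs Dimension:\\ The Minimax Regret of Max-Min Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by risky decision problems with too many arms to try them all, this paper studies the max-min bandit of Galichet, Sebag and Teytaud in the linear contextual model. The essential infimum of the reward is an unknown linear function of $d$ features, and the reward falls within $\e$ of it with probability at least $A\e$. The first contribution is to show that the minimax regret is of order $(d^{3/2}/A)\log(1+AT/d^{3/2})$, up to a universal constant for horizons $T\le e^{\sqrt d}$ and up to one logarithmic factor beyond. The upper bound is achieved by a new algorithm, \Lin, even when an adaptive adversary chooses the arm sets and the noise distributions. The lower bound holds for a fixed arm set and uniform noise, so the result also gives the regret of the ordinary linear bandit with uniform noise. The second contribution determines the minimax regret, up to logarithmic factors, for every lower-tail profile. Lastly, under a doubling condition on the noise, the $d^{3/2}$ rate is reached with $O(d^2)$ operations per update.
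\end{abstract}

\section{Introduction}
The linear bandit is the standard model of the exploration {\em vs} exploitation dilemma when the arms are too numerous to be tried one by one, or change from one round to the next. With $d$ features and horizon $T$, its minimax regret under sub-Gaussian noise is $d\sqrt T$ up to logarithmic factors \citep{Dani,RT,APS}.

In hazardous environments, an arm may be judged on the reward it guarantees rather than on its mean. \citet{GST} observed that this cautious criterion can also be easier to learn. If each reward falls within $\e$ of its essential infimum with probability at least $A\e$, the empirical minimum of $n$ rewards has error of order $1/(An)$, against $1/\sqrt n$ for the empirical mean. Their MIN algorithm plays the arm with the highest empirical minimum. On $K$ arms, under a margin condition, its regret is of order $(K/A)\log T$ however small the gaps are.

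MIN has to repeat each arm. The battery problem that motivated it involves a real-valued decision and a varying demand, and was reduced to twenty predefined strategies; structured arm sets were left as a perspective. This paper asks how much of the advantage of MIN survives when information must be transferred between arms, none of which may ever be offered twice.

The question is answered for the linear model, where the minimax regret is shown to be
\[
\frac{d^{3/2}}{A}\,\log\Big(1+\frac{AT}{d^{3/2}}\Big)
\]
up to a factor $O(1+\log T/\sqrt d)$, for $d\ge3$ and $A\le\sqrt d$ (Theorem \ref{thm:main}). The horizon thus still enters through logarithms only, and $d$ features cost a factor of about $\sqrt d$ more than $d$ arms. The literal extension of MIN does not achieve this: its regret can be exponential in $d$.

After the background and earlier work (section \ref{sec:soa}), section \ref{sec:alg} describes \Lin, which discards a parameter when the data allow another one to lie markedly above it. Section \ref{sec:analysis} proves the upper and lower bounds, extends them to arbitrary lower tails, and shows that some knowledge of $A$ is necessary. Section \ref{sec:fast} gives a computationally light variant. Open questions are collected in the last section.

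\section{State of the art}\label{sec:soa}
This section defines the problem and situates it among bandit and regression results.

\subsection{Formal background}
Let $\theta^*\in\mathbb R^d$ be unknown, with $\|\theta^*\|\le1$. In round $t=1\ldots T$, the learner is shown a nonempty compact subset $\X_t$ of the Euclidean unit ball, selects $x_t\in\X_t$, and receives
\[
r_t=\ip{\theta^*}{x_t}+\xi_t,\qquad \xi_t\ge0 .
\]
The value $\ip{\theta^*}{x}$ is called the {\em floor} of arm $x$. Let $\F_t$ be the $\sigma$-field of everything that precedes the draw of $\xi_t$, including $x_t$. A {\em tail profile} is a nondecreasing function $h:(0,\infty)\to[0,1]$. The noise has profile $h$ if, almost surely,
\begin{equation}\label{eq:tail}
\PP(\xi_t\le\e\mid\F_t)\ge h(\e)\qquad\text{for all }\e>0 .
\end{equation}
The learner knows $h$. Nothing else is assumed: $\X_t$ and the law of $\xi_t$ may depend on $\theta^*$ and on the whole past, and the law of $\xi_t$ may depend on $x_t$. The assumption of \citet{GST} corresponds to
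\[
h_A(\e)=\min(1,A\e),
\]
for which the floor is the essential infimum of the reward. It covers uniform and truncated Gaussian noise, and exponential noise once the rewards are clipped at $2$. An unknown intercept is handled by adding a constant feature.

The cumulative regret is
\[
\Reg_T=\sum_{t=1}^T\max_{x\in\X_t}\ip{\theta^*}{x-x_t},
\]
where each term is at most $2$. The minimax regret $\Reg^*_T(h)$ is the infimum over algorithms of the supremum of $\E[\Reg_T]$ over all problems satisfying Eq.~\ref{eq:tail}.

If the noise law does not depend on the arm, $\Reg_T$ is the usual mean-related regret. It bounds the mean-related regret whenever mean gaps are at most floor gaps, which is the margin condition of \citet[Prop.~4.4]{GST}. If all arms have profile $h_A$, the conditional value at risk (CVaR) at level $\alpha$ exceeds the floor by at most $\alpha/(2A)$, so the CVaR-related regret is at most $\Reg_T+\alpha T/(2A)$.

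Throughout, $\|v\|_V^2=v^\top Vv$, $y_+=\max(y,0)$, and $c,C$ denote positive universal constants.

\subsection{Related work}
For finitely many arms, risk-aware bandits have been analyzed for CVaR \citep{Baudry} and for continuous risk functionals \citep{Chang}. Structured arm sets have been considered for quantiles and CVaR \citep{Torossian}, in nonparametric and kernel models \citep{Dey}, and in the linear model with distorted probabilities, where \citet{Kolla} obtain regret $\tilde O(d\sqrt T)$. The worst-case criterion itself is studied by \citet{Du} in tabular reinforcement learning.

In linear bandits, regret below $\sqrt T$ is known when the noise vanishes, either along time \citep{ZhouGu} or near the optimal arm \citep{LT}. Here the variance may be constant. In the opposite direction, \citet{LSW} show that a bounded error on the rewards is amplified by about $\sqrt d$ under linear extrapolation. The same amplification is behind the exponent $3/2$, and the lower bound of Theorem \ref{thm:general} builds on their idea.

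In regression, $1/n$ rates under noise with a sharp edge are classical \citep{Smith,CH}, and \citet{YN} give finite-sample bounds for uniform noise. Set-membership estimation obtains such rates from tight two-sided noise bounds and persistently exciting inputs \citep{Bai,Li}. The idea of turning these rates into a regret logarithmic in $T$ is therefore not claimed as new. What is new, to the best of our knowledge, is the optimal dependence on the dimension, together with a confidence set that attains it from a one-sided assumption under an arbitrary adaptive design.

Several known tools are used. The potential argument follows \citet{Dani} and \citet{APS}, with weights that for $h_A$ are essentially the online $\ell_1$ Lewis weights of \citet{WY}. Estimation by pairwise comparisons goes back to Le Cam and Birg\'e \citep[see][]{Birge}. Lemma \ref{lem:level} combines the second-order perceptron \citep{CCG} with the conversion of a mistake bound into a family of experts \citep{BPS}. The update of section \ref{sec:fast} is of online Newton type \citep{HAK}.

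\section{Overview of \Lin}\label{sec:alg}
Each reward yields a constraint $\ip{\theta^*}{x_t}\le r_t$ that holds with certainty. MIN plays the arm whose floor can be the highest under these constraints. In the linear model this rule fails (section \ref{sec:known}). The constraints never exclude a parameter that lies far below the observed rewards, and such a parameter can be high on an untried arm. \Lin\ therefore also removes parameters that are too low.

The algorithm has two parameters, a radius $\beta$ and a damping factor $L\ge1$. It maintains a set $\Theta_t$, initially the unit ball, and a matrix $V_t$, initially $(\beta^2/4)I$. Rounds are grouped into epochs. Let $V^0$ denote the matrix at the start of the current epoch, and $I_t$ the rounds of this epoch up to and including $t$. Round $t$ proceeds as follows.

\begin{enumerate}
\item {\em Selection.} Choose $(x_t,\theta_t)$ maximizing $\ip\theta x$ over $\X_t\times\Theta_t$, and play $x_t$. If $\Theta_t$ is empty, play any arm.
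\item {\em Weighting.} Set
\[
w_t=\|x_t\|_{V_t^{-1}},\qquad z_t=\frac{x_t}{w_t},\qquad p_t=\frac{h(w_t)}{L},\qquad V_t^+=V_t+p_tz_tz_t^\top .
\]
\item {\em Elimination.} Let $\Theta_t'=\{\theta\in\Theta_t:\ip\theta{x_t}\le r_t\}$. Say that $\theta'$ {\em beats} $\theta$ if $v=\theta'-\theta$ satisfies
\begin{equation}\label{eq:beat}
\|v\|_{V_t^+}>\beta\qquad\text{and}\qquad\sum_{s\in I_t}p_s\ip v{z_s}_+^2>\tfrac14\|v\|_{V_t^+}^2 .
\end{equation}
Then $\Theta_{t+1}$ consists of the points of $\Theta'_t$ that no point of $\Theta_t'$ beats.
\item {\em Forgetting.} If $\det V_t^+\ge4^d\det V^0$, start a new epoch with $V_{t+1}=V_t^+/2$. Otherwise set $V_{t+1}=V_t^+$.
\end{enumerate}

Rounds with $x_t=0$ cause no update and are left out of $I_t$. Since the inequalities in Eq.~\ref{eq:beat} are strict, every $\Theta_t$ is compact.

The weighting has a simple meaning. With probability at least $h(w_t)$, the reward measures the floor with precision $w_t$. The learner cannot tell when this happens, so it credits every round with a fraction $p_t$ of such a measurement.

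The form of Eq.~\ref{eq:beat} is what gives the optimal rate. Informally, a union bound over all parameters only controls $A\sum_s|\ip{\theta-\theta^*}{x_s}|$, at a level of about $d$. This allows the whole error to concentrate in one direction, and the usual analysis then gives $d^2$ instead of $d^{3/2}$. The next section shows that large errors can be described with much fewer than $d$ bits, and are therefore ruled out sooner.

\section{Analysis}\label{sec:analysis}
The upper bound rests on four lemmas. The first two are deterministic: the set $\Theta_t$ has a small diameter, and the total weight is logarithmic in $T$. The other two show that $\theta^*$ is unlikely ever to be beaten. The lower bound and the extensions follow.

\subsection{Upper bound}
\begin{lem}\label{lem:diam}
For every $t$, the diameter of $\Theta_t$ in the norm $\|\cdot\|_{V_t}$ is at most $\sqrt2\beta$. It is at most $\beta$ in the first round of each epoch. If $\theta^*\in\Theta_t$, the regret of round $t$ is at most $\sqrt2\beta w_t$.
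\end{lem}
\begin{proof}
The diameter is $\beta$ for $t=1$. Assume the claim at the start of the epoch containing $t$, and let $v=\theta'-\theta$ with $\theta,\theta'\in\Theta_{t+1}$. As the sets decrease, $\|v\|_{V^0}\le\beta$. Suppose that $\|v\|_{V_t^+}>\beta$. Neither point beats the other, hence
\[
\|v\|^2_{V_t^+}=\|v\|^2_{V^0}+\sum_{s\in I_t}p_s\ip v{z_s}_+^2+\sum_{s\in I_t}p_s\ip{-v}{z_s}_+^2\le\beta^2+\tfrac12\|v\|^2_{V_t^+}.
\]
Thus $\|v\|^2_{V_t^+}\le2\beta^2$ in all cases, and halving the matrix restores the bound $\beta$. Finally, if $\theta^*\in\Theta_t$, the selection rule bounds the regret by $\ip{\theta_t-\theta^*}{x_t}\le\|\theta_t-\theta^*\|_{V_t}w_t$.
\end{proof}

\begin{lem}\label{lem:budget}
The weights $p_s$ of an epoch sum to at most $3d$. If $h(\e)\le A\e$ for all $\e$, the first $T$ rounds meet at most $1+2\log_2(1+AT/(d\beta))$ epochs.
\end{lem}
\begin{proof}
Since $\|z_t\|_{V_t^{-1}}=1$ and $p_t\le1$, one has $\det V_t^+=(1+p_t)\det V_t\ge2^{p_t}\det V_t$. The weights that precede any given round within its epoch therefore sum to less than $2d$, which gives the first claim.

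By concavity of $V\mapsto\operatorname{tr}V^{1/2}$,
\[
\operatorname{tr}(V_t^+)^{1/2}-\operatorname{tr}V_t^{1/2}\le\frac{p_t}2z_t^\top V_t^{-1/2}z_t\le\frac{p_t}2\|z_t\|\le\frac{p_t}{2w_t}\le\frac A2 .
\]
Halving only decreases this trace. The arithmetic--geometric mean inequality thus gives $(\det V_t)^{1/(2d)}\le\beta/2+AT/(2d)$ for $t\le T$. Each completed epoch multiplies $\det V^0$ by at least $2^d$, so at the start of epoch $k+1$ the left-hand side is at least $2^{k/2}\beta/2$.
\end{proof}

A vector $v$ is said to be {\em admissible} at time $t$ if $\ip v{x_s}\le\xi_s$ for all $s\le t$, that is, if $\theta^*+v$ lies below all rewards seen so far. The next lemma bounds how often an admissible vector can exceed a level $3u$. Its complexity term is $\|v\|^2/u^2$ and does not involve the dimension.

\begin{lem}\label{lem:level}
Fix an epoch index, $u>0$, $\lambda\in(0,1/2]$ and $\delta\in(0,1)$. Let $\rho_s\in[0,1]$ be $\F_s$-measurable, with $\PP(\xi_s\le uw_s\mid\F_s)\ge\rho_s$. With probability at least $1-\delta$, for every round $t$ of this epoch and every $v$ admissible at time $t$,
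\[
\sum_{s\in I_t}\rho_s\mathbf 1\{\ip v{z_s}\ge3u\}\le\Big(1+2\log\frac1\lambda\Big)\frac{\|v\|_{V_t^+}^2}{u^2}+4\lambda\sum_{s\in I_t}\rho_s+2\log\frac1\delta .
\]
\end{lem}
\begin{proof}
{\em A family of gamblers.} Each binary sequence $a=(a_s)$, indexed by the rounds of the epoch, defines a gambler. It holds a vector $b_s$, equal to $0$ at the start of the epoch. In round $s$ it computes $f_s=z_s^\top V_s^{-1}b_s$, and it {\em bets} if and only if $f_s>2u$. Then
\[
b_{s+1}=\begin{cases}
b_s-uz_s&\text{if it bets and }\xi_s\le uw_s\quad\text{(a down step)},\\
b_s+uz_s&\text{if it does not bet and }a_s=1\quad\text{(an up step)},\\
b_s&\text{otherwise.}
\end{cases}
\]
Let $N^-$ and $N^+$ count its down and up steps in $I_t$, and define its wealth as
\[
W_t(a)=\exp\Big(\tfrac12\sum_{s\in I_t\text{ with a bet}}\rho_s-N^-\Big).
\]
Given $\F_s$, a bet multiplies the wealth by a factor of mean at most $e^{\rho_s/2}\big(1-(1-e^{-1})\rho_s\big)\le1$.

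Let $\Pi_t$ be the product of the Bernoulli laws with parameters $\lambda\rho_s$, $s\in I_t$. These parameters are $\F_s$-measurable, and the decision to bet in round $s$ depends only on $\F_s$ and on the earlier bits of $a$. Hence $M_t=\sum_a\Pi_t(a)W_t(a)$, set to $1$ before the epoch and frozen after it, is a nonnegative supermartingale. By Ville's inequality, $M_t\le1/\delta$ for all $t$ with probability at least $1-\delta$. On this event, Jensen's inequality gives, for every $t$ and every law $Q$ on $\{0,1\}^{I_t}$,
\begin{equation}\label{eq:pb}
\E_Q[\log W_t]\le\KL(Q\|\Pi_t)+\log(1/\delta).
\end{equation}

{\em Gamblers that follow $v$.} Fix the data, a round $t$ and an admissible $v$. Call $s$ a {\em miss} if $\ip v{z_s}\ge3u$ and the gambler does not bet. Let $Q$ draw the bits in order, with $a_s$ Bernoulli of parameter $\rho_s$ at a miss and $a_s=0$ otherwise.

Consider $\Phi=\frac12\|b_s\|^2_{V_s^{-1}}-\ip v{b_s}$. A step $\pm uz_s$ changes it by
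\[
\pm u\,(f_s-\ip v{z_s})+u^2/2 .
\]
Under $Q$, an up step has $f_s\le2u$ and $\ip v{z_s}\ge3u$. A down step has $f_s>2u$ and, by admissibility, $\ip v{z_s}\le\xi_s/w_s\le u$. Each step therefore decreases $\Phi$ by at least $u^2/2$, and replacing $V_s$ with $V_s^+$ cannot increase it. As $\Phi$ starts at $0$ and ends no lower than $-\frac12\|v\|^2_{V_t^+}$,
\begin{equation}\label{eq:mistakes}
N^++N^-\le\|v\|^2_{V_t^+}/u^2\qquad Q\text{-almost surely.}
\end{equation}

{\em Their cost.} By construction, $\E_Q\sum_{\text{misses}}\rho_s=\E_QN^+$. In the chain rule for $\KL(Q\|\Pi_t)$, a miss contributes at most $\rho_s\log(1/\lambda)$, and any other round contributes $-\log(1-\lambda\rho_s)\le2\lambda\rho_s$. Eq.~\ref{eq:pb} yields
\[
\E_Q\sum_{\text{bets}}\rho_s\le2\E_QN^-+2\log(1/\lambda)\,\E_QN^++4\lambda\sum_{s\in I_t}\rho_s+2\log(1/\delta).
\]
Every round with $\ip v{z_s}\ge3u$ is a bet or a miss. Adding the misses, and using Eq.~\ref{eq:mistakes} with $1+2\log(1/\lambda)\ge2$, gives the result.
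\end{proof}

Summing over the levels $u$ controls the quadratic form of Eq.~\ref{eq:beat}.

\begin{lem}\label{lem:safe}
Let the noise have profile $h$, let $\beta\ge61\sqrt d$, and assume one of the following:
\begin{itemize}
\item[(a)] $h=h_A$, $L=6144$ and $\beta\ge\log(1/\delta)$;
\item[(b)] $h$ is arbitrary and $L\ge1440\big((\log_2\beta)^2+\log(1/\delta)\big)$.
\end{itemize}
Then the probability that $\theta^*$ is eliminated during any given epoch is at most $\delta$.
\end{lem}
\begin{proof}
The point $\theta^*$ satisfies every constraint $\ip\theta{x_t}\le r_t$, and $\theta'-\theta^*$ is admissible for each $\theta'\in\Theta_t'$. Since $\xi_s\ge0$, shrinking an admissible vector keeps it admissible. By homogeneity, it suffices to show that with probability at least $1-\delta$, for all $t$ in the epoch and all admissible $v$ with $\|v\|_{V_t^+}=\beta$,
\[
\sum_{s\in I_t}p_s\ip v{z_s}_+^2\le\beta^2/4 .
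\]
Such a vector has $\ip v{z_s}\le\|v\|_{V_s}\le\beta$ for all $s\in I_t$.

Let $\kappa=1$ in case (a) and $\kappa=0$ in case (b). Below, $j$ ranges over the integers $j\ge0$ such that $3\cdot2^j\le\beta$. For each $j$, apply Lemma \ref{lem:level} with confidence parameter $\delta2^{-j-1}$ and
\[
u=2^j,\qquad\lambda=2^{-3j-1},\qquad\rho_s=\min(1,u^\kappa Lp_s)\le h(uw_s).
\]
If $\rho_s=1$, then $\ip v{z_s}\le\xi_s/w_s\le u$ almost surely. The rounds counted by the lemma therefore have $\rho_s=u^\kappa Lp_s$. Moreover $\sum_s\rho_s\le3du^\kappa L$ by Lemma \ref{lem:budget}. Using $\beta^2/u^2\ge9$ to absorb the term $2(j+1)\log2$, one gets
\[
m_j:=\sum_{s\in I_t}p_s\mathbf 1\{\ip v{z_s}\ge3\cdot2^j\}\le\frac{5(j+1)\beta^24^{-j}+2\log(1/\delta)}{L\,2^{\kappa j}}+6d\,8^{-j}.
\]
Splitting the values of $\ip v{z_s}_+$ into $[0,3)$ and the intervals $[3\cdot2^j,6\cdot2^j)$ gives
\begin{align*}
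\sum_{s\in I_t}p_s\ip v{z_s}_+^2&\le27d+36\sum_j4^jm_j\\
&\le459d+\frac{180\beta^2}L\sum_j(j+1)2^{-\kappa j}+\frac{72\log(1/\delta)}L\sum_j2^{(2-\kappa)j}.
\end{align*}
The first term is at most $\beta^2/8$. In case (a), the two sums are at most $4$ and $2\beta/3$, so the other terms total at most $768\beta^2/L=\beta^2/8$. In case (b), the sums are at most $(\log_2\beta)^2$ and $4\beta^2/27$, and the total is again at most $\beta^2/8$.
\end{proof}

From now on, let $m=d^{3/2}/A$.

\begin{prop}\label{prop:upper}
Let the noise have profile $h_A$ with $A\le\sqrt d$, and let $\bar n=1+2\log_2(1+T/m)$. Run \Lin\ with $L=6144$ and $\beta=\max\big(61\sqrt d,\log(\bar n/\delta)\big)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:upper}
\Reg_T\le C\,\frac{d\,\big(\sqrt d+\log(\bar n/\delta)\big)}A\,\log\Big(1+\frac Tm\Big).
\end{equation}
\end{prop}
\begin{proof}
There are at most $\bar n$ epochs by Lemma \ref{lem:budget}. By Lemma \ref{lem:safe}(a) and a union bound, $\theta^*\in\Theta_t$ for all $t\le T$ with probability at least $1-\delta$. On this event, by Lemma \ref{lem:diam} and $\sqrt2\beta/A\ge2$, the regret of round $t$ is at most
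\[
\min(2,\sqrt2\beta w_t)\le\frac{\sqrt2\beta}A\min(1,Aw_t)=\frac{\sqrt2\beta L}A\,p_t .
\]
Hence $\Reg_T\le3\sqrt2Ld\beta\bar n/A$. If $T\ge m$, then $\bar n\le3\log_2(1+T/m)$ and Eq.~\ref{eq:upper} follows. If $T<m$, it follows from $\Reg_T\le2T\le2m\log_2(1+T/m)$.
\end{proof}

\subsection{Lower bound}
The rate of Eq.~\ref{eq:upper} is necessary even without any adversary.

\begin{prop}\label{prop:lower}
Let $d\ge3$ and $m\ge1$. Let the $\xi_t$ be independent and uniform on $[0,1/A]$, and let the arm set be $\{(y,-\|y\|^2):y\in\mathbb R^{d-1},\|y\|\le1/2\}$ in every round. For every algorithm and every $T$, there exists $\theta^*$ such that
\[
\E[\Reg_T]\ge c\,m\log(1+T/m).
\]
\end{prop}
\begin{proof}
Take $\theta^*=(\vartheta,1/2)$, where $\vartheta$ follows $P_0=\mathcal N\big(0,\frac1{8(d-1)}I_{d-1}\big)$ conditioned on $\|\vartheta\|\le1/2$. This event has $P_0$-probability at least $1/2$ by Markov's inequality. It suffices to bound the regret averaged over $\vartheta$, for a deterministic algorithm. Playing $y_t$ costs $\frac12\|y_t-\vartheta\|^2$. With $e_t=(\E\|y_t-\vartheta\|^2)^{1/2}$, one thus has $\E[\Reg_T]=\frac12\sum_te_t^2$.

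Fix $t$, and set
\[
S_t=e_1+\dots+e_t,\qquad\e_t=\min(1,\sqrt{m/t}),\qquad\sigma=\e_t/(20\sqrt d).
\]
For the analysis only, let $Y=\vartheta+\sigma G$ with $G$ an independent standard Gaussian vector, and let $Z=(Y,\ip\vartheta Y)$. Under $P_0$, the law $\gamma_Z$ of $\vartheta$ given $Z$ is an isotropic Gaussian on an affine subspace of dimension $d-2$. Its variance $\bar\sigma^2$ in each direction is deterministic and lies in $[\sigma^2/2,\sigma^2]$.

{\em Information in one reward.} The noise being uniform, the actual law of $\vartheta$ given $Z$ and $r_1\ldots r_{j-1}$ is $\gamma_Z$ conditioned on the intersection of a ball and of slabs. Conditioning a Gaussian on a convex set does not increase the variance of any linear form \citep{BL}. Since $\ip\vartheta Y$ is known, the floor of the arm played in round $j$ has conditional standard deviation at most $\tau=\sigma\|y_j-Y\|$.

Subtracting the conditional mean of this floor, write the reward as $\Delta+\xi_j$, where $\Delta$ has conditional second moment at most $\tau^2$. If $\tau=0$ the reward carries no information. Otherwise, consider the density
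\[
q(r)=\frac{\exp\big(-\operatorname{dist}(r,[0,1/A])/\tau\big)}{1/A+2\tau}.
\]
A direct computation gives
\[
\KL\big(\mathcal U[\Delta,\Delta+1/A]\,\big\|\,q\big)\le\log(1+2A\tau)+\frac{A\Delta^2}{2\tau}.
\]
The conditional mean of the right-hand side is at most $\frac52A\tau$, and it bounds the conditional mutual information between $\vartheta$ and $r_j$. As $\E[\tau]\le\sigma(e_j+\sigma\sqrt d)$, the chain rule gives
\begin{equation}\label{eq:info}
J:=I(\vartheta;r_1\ldots r_{t-1}\mid Z)\le\tfrac52A\sigma\,(S_t+t\sigma\sqrt d).
\end{equation}

{\em From information to error.} The expected divergence from $\gamma_Z$ of the law of $\vartheta$ given $Z,r_1\ldots r_{t-1}$ is at most $J+\log2$, where $\log2$ accounts for the conditioning of $P_0$. For every $y$,
\[
\int\exp\Big(-\frac{63\|y-\vartheta\|^2}{2\bar\sigma^2}\Big)\,d\gamma_Z(\vartheta)\le64^{-(d-2)/2}.
\]
The Donsker--Varadhan inequality, applied with $y=y_t$, therefore yields
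\begin{equation}\label{eq:dv}
\frac{63\,e_t^2}{2\bar\sigma^2}\ge3(d-2)\log2-J-\log2 .
\end{equation}

{\em Summation over time.} Suppose that $S_t\le t\e_t$. Since $At\e_t^2\le d^{3/2}$, Eq.~\ref{eq:info} gives $J\le0.14\,d\le(d-2)\log2$. Eq.~\ref{eq:dv} then gives $e_t^2\ge d\sigma^2/300=\e_t^2/120000$. In all cases, therefore,
\[
\e_t^2\le120000\,e_t^2+(S_t/t)^2 .
\]
Hardy's inequality states that $\sum_{t\le T}(S_t/t)^2\le4\sum_{t\le T}e_t^2$. It follows that
\[
120004\sum_{t\le T}e_t^2\ge\sum_{t\le T}\min\Big(1,\frac mt\Big)\ge\sum_{t\le T}\frac m{m+t-1}\ge m\log\Big(1+\frac Tm\Big).\qedhere
\]
\end{proof}

The two propositions give the main result.

\begin{thm}\label{thm:main}
For all $d\ge3$, $0<A\le\sqrt d$ and $T\ge2$,
\[
c\,\frac{d^{3/2}}A\log\Big(1+\frac{AT}{d^{3/2}}\Big)\le\Reg_T^*(h_A)\le C\Big(1+\frac{\log T}{\sqrt d}\Big)\frac{d^{3/2}}A\log\Big(1+\frac{AT}{d^{3/2}}\Big).
\]
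The same bounds hold if the arm set is fixed over time and the noise is known to be independent and uniform on $[0,1/A]$.
\end{thm}
\begin{proof}
The lower bound is Prop.~\ref{prop:lower}. For the upper bound, take $\delta=1/T$ in Prop.~\ref{prop:upper}, so that $\log(\bar n/\delta)\le C\log T$. The failure event adds at most $2$ to the expected regret, and this is absorbed because $m\log(1+T/m)\ge\log2$.
\end{proof}

\noindent{\bf Remark.} Uniform noise is sub-Gaussian with constant variance, so the bounds of \citet{APS} and \citet{ZhouGu} give $\tilde O(d\sqrt T)$ for it. For noise uniform on $[-1,1]$, Theorem \ref{thm:main} improves on this as soon as $T$ exceeds $d^{3/2}$, up to logarithmic factors. It also shows that every algorithm has linear regret up to that horizon.

\subsection{Arbitrary lower tails}
The same algorithm is optimal up to logarithmic factors whatever the shape of the tail. With the convention $d/0=\infty$, define
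\[
\M=\sup_{0<\e\le1}\ \e\,\min\Big(T,\frac d{h(\e/\sqrt d)}\Big).
\]

\begin{thm}\label{thm:general}
For every tail profile $h$, every $d\ge1$ and every $T\ge2$,
\[
\frac{c\,\M}{\sqrt{\log T}}\le\Reg_T^*(h)\le C\,\M\log^4(dT).
\]
The upper bound is achieved by \Lin. The lower bound holds with the unit ball as the arm set.
\end{thm}
\begin{proof}
{\em Upper bound.} Let $\beta=61\sqrt d$ and $\bar n=1+2\log_2(1+T^2)$. Run \Lin\ with the smaller profile $\tilde h(\e)=\min(h(\e),\beta T\e)$ and with $L=1440\big((\log_2\beta)^2+\log(\bar nT)\big)$. By Lemmas \ref{lem:budget} and \ref{lem:safe}(b), one has $\sum_{t\le T}p_t\le3d\bar n$, and $\theta^*$ survives with probability at least $1-1/T$.

On this event, let $n(\e)$ count the rounds with regret above $\e$. Let $\e\in[2/T,2]$ and $\e'=\e/(61\sqrt2)$. By Lemma \ref{lem:diam}, each of these rounds has $w_t>\e'/\sqrt d$, hence $Lp_t\ge\tilde h(\e'/\sqrt d)=h(\e'/\sqrt d)$. Therefore
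\[
n(\e)\le\min\Big(T,\frac{3d\bar nL}{h(\e'/\sqrt d)}\Big)\le\frac{3\bar nL\M}{\e'},\qquad
\Reg_T=\int_0^2n(\e)\,d\e\le2+260\,\bar nL\M\log T .
\]
The failure event adds at most $2$ in expectation, and $\M\ge1$, which gives the bound.

{\em Lower bound.} Fix $\e\in(0,1]$ and set
\[
w=\frac\e{\sqrt d},\qquad\rho=h(w),\qquad n=\min\Big(T,\Big\lceil\frac d{16\rho}\Big\rceil\Big),\qquad a=\frac\e{4\sqrt{\log(16T)}}.
\]
Draw $\theta^*$ uniformly on the sphere of radius $a$. The environment maintains a subspace $H_t$, initially $\{0\}$, with orthogonal projection $P_t$. In each round it tosses a coin with success probability $\rho$. On a success, it enlarges $H_t$ by exactly one dimension so as to contain $x_t$, following a fixed rule, unless $H_t=\mathbb R^d$ already. The {\em ideal} reward is $\ip{\theta^*}{x_t}$ on a success and $\ip{P_t\theta^*}{x_t}+w/2$ on a failure.

The actual reward is the ideal one if the latter lies in $\ip{\theta^*}{x_t}+[0,w]$, and is $\ip{\theta^*}{x_t}$ otherwise. The actual noise is at most $w$ and vanishes with probability at least $h(w)$, so it satisfies Eq.~\ref{eq:tail}.

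Consider the run with ideal rewards. The coins, the algorithm's own randomness and $P_1\theta^*\ldots P_t\theta^*$ determine $x_t$ and $H_{t+1}$. By induction, given these variables, $\theta^*-P_t\theta^*$ is uniform on a sphere of $H_t^\perp$. Since $\dim H_t$ depends only on the coins, it follows that, for $t\le n$,
\[
\E\|P_t\theta^*\|^2=a^2\,\E[\dim H_t]/d\le a^2/16,\qquad\E\ip{\theta^*}{x_t}\le\E\|P_t\theta^*\|\le a/4 .
\]
The first $n$ rounds of the ideal run thus have expected regret at least $3an/4$.

By Markov's inequality, $\dim H_n>d/2$ with probability at most $1/8$. A coordinate of a uniform unit vector of $\mathbb R^k$ exceeds $y\ge0$ with probability at most $e^{-ky^2/2}$ \citep{Ball}. While $\dim H_t\le d/2$, the event $|\ip{\theta^*-P_t\theta^*}{x_t}|>w/2$ therefore has conditional probability at most $2e^{-\e^2/(16a^2)}=1/(8T)$. The ideal and actual runs thus agree for $n$ rounds with probability at least $3/4$.

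Each round costs between $0$ and $2a$, so the actual expected regret is at least
\[
\frac{3an}4-\frac{2an}4\ge\frac{\e\min(T,d/\rho)}{256\sqrt{\log(16T)}}.
\]
Taking the supremum over $\e$ completes the proof.
\end{proof}

\noindent{\bf Discussion.} For $h(\e)=\min(1,\e^\kappa)$, one finds
\[
\M=\min\big(T,\,d^{1+\kappa/2}\big)\quad\text{if }\kappa\le1,\qquad
\M=\min\big(T,\,d^{1/2+1/\kappa}\,T^{1-1/\kappa}\big)\quad\text{if }\kappa\ge1 .
\]
The classical rate $d\sqrt T$ appears at $\kappa=2$. For long horizons, learning the best guarantee is thus easier than learning the best mean under Gaussian noise when $\kappa<2$, and harder when $\kappa>2$. A constant profile $h\equiv\rho$ describes rewards that are exact with probability $\rho$ and arbitrarily inflated otherwise; it gives $\M=\min(T,d/\rho)$.

\subsection{Some knowledge of the tail is necessary}\label{sec:known}
On $K$ arms, MIN does not use the value of $A$. This property cannot be kept in the linear model.

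\begin{prop}\label{prop:known}
For $d\ge2$, there exist a fixed arm set and a noiseless problem on it with the following property. Suppose that an algorithm has expected regret at most $B$ on this problem, where $0<64B\le\min(T,e^{(d-1)/32})$. Then it has expected regret at least $T/32$ on some problem with the same arms and with profile $h_A$, $A=1/(32B)$.
\end{prop}
\begin{proof}
The arms are $0$ and $x_y=(y,1)/\sqrt2$, for all unit vectors $y\in\mathbb R^{d-1}$. In the noiseless problem, every $x_y$ has floor $-1/8$. The number $N$ of rounds in which a nonzero arm is played thus satisfies $\E[N]\le8B$.

For a unit vector $v$, let problem $v$ give $x_y$ the floor $\ip vy/2-1/4$. Its parameter has norm less than $1$, and its best floor is $1/4$. If $\ip vy\le1/4$, the noise of $x_y$ is $\min(U_t,\,1/8-\ip vy/2)$, with $U_t$ independent and uniform on $[0,1/A]$. The other arms are noiseless. This noise has profile $h_A$, and the reward of $x_y$ is $-1/8$ unless $\ip vy>1/4$ or $U_t<1$.

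Draw $v$ uniformly, and couple the runs on the two problems. They differ with probability at most $\E[N](A+e^{-(d-1)/32})\le1/2$. Also $\PP(N>T/2)\le1/4$. With probability at least $1/4$, the algorithm therefore plays arm $0$ at least $T/2$ times in problem $v$, at a cost of $1/4$ each time.
\end{proof}

\noindent{\bf Remark.} The same noiseless problem defeats the literal extension of MIN, which plays the arm with the highest floor consistent with the constraints $\ip\theta{x_s}\le r_s$. As long as fewer than $e^{(d-1)/32}$ arms have been tried, some $v$ has $\ip vy\le1/4$ for all of them. Problem $v$ then satisfies the constraints, so arm $0$ is not selected. The regret is at least $\min(T,e^{(d-1)/32})/8$.

\section{A fast variant}\label{sec:fast}
The elimination step of \Lin\ is not convex, and no efficient implementation is claimed for it. A simple update is enough if the noise also satisfies, for a known $\Gamma\ge1$,
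\begin{equation}\label{eq:doubling}
\PP(\xi_t\le2\e\mid\F_t)\le\Gamma\,\PP(\xi_t\le\e\mid\F_t)\qquad\text{for all }\e>0 .
\end{equation}
Under profile $h_A$, this holds with $\Gamma=2A'/A$ if the noise density is at most $A'$.

The \Fast\ algorithm uses the constants
\[
\gamma=\frac1{16\Gamma\log(e/\delta)},\qquad\bar N=\frac{2d}\gamma\log(1+T^3),\qquad\beta^2=2+50\bar N .
\]
It starts from $\hat\theta_1=0$ and $V_1=I$, and plays the arm maximizing $\ip{\hat\theta_t}x+\beta\|x\|_{V_t^{-1}}$. Let $w_t=\|x_t\|_{V_t^{-1}}$. If $w_t<1/T$, nothing is updated and $p_t=0$. Otherwise let
\[
z_t=x_t/w_t,\qquad p_t=\min(1,Aw_t),\qquad g_t=\big(r_t-\ip{\hat\theta_t}{x_t}\big)/w_t-2,
\]
and update as follows.
\begin{itemize}
\item If $g_t\le0$ (a {\em hit}), then $\hat\theta_{t+1}=\hat\theta_t+g_tV_t^{-1}z_t$ and $V_{t+1}=V_t+\gamma z_tz_t^\top$.
\item Otherwise, $\hat\theta_{t+1}=\hat\theta_t+p_tV_t^{-1}z_t$ and $V_{t+1}=V_t$.
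\end{itemize}
The estimate thus drifts upward until it comes close to a reward. An update takes $O(d^2)$ operations, and arm selection has the same form as in the usual optimistic algorithms.

\begin{prop}\label{prop:fast}
Let the noise have profile $h_A$ with $A\le\sqrt d$ and satisfy Eq.~\ref{eq:doubling}. With probability at least $1-\delta$, the regret of \Fast\ satisfies
\[
\Reg_T\le\frac CA\big(\Gamma\,d\,\log(2T)\log(e/\delta)\big)^{3/2}.
\]
\end{prop}
\begin{proof}
Let $N_t$ count the hits before round $t$. One has $\det V_t=(1+\gamma)^{N_t}$, and the eigenvalues of $V_t$ are at most $1+T^3$. Hence $N_t\le\bar N$. Define
\[
\Phi_t=\|\hat\theta_t-\theta^*\|_{V_t}^2,\qquad\Psi_t=\Phi_t+\sum_{s<t}p_s-25N_t,\qquad\lambda=\frac1{8\Gamma\gamma\beta^2}\le\frac1{32}.
\]
The main step is to show that $\E[e^{\lambda D}\mid\F_t]\le1$ whenever $\Phi_t\le\beta^2$, where $D=\Psi_{t+1}-\Psi_t$.

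Consider a round with an update. Let $u=\ip{\hat\theta_t-\theta^*}{z_t}$, so that $u^2\le\beta^2$, and let $\eta=\xi_t/w_t$. A hit means that $\eta\le u+2$; call it {\em deep} if $\eta\le(u+2)/2$. The potential $\Phi$ changes by $2p_tu+p_t^2$ without a hit, and by $(1+\gamma)(\eta-2)^2-u^2$ at a hit. The latter quantity is at most $8-u^2$ if $\eta\le4$. If $\eta>4$, it is at most $\gamma u^2$, and at most $-u^2/2$ when the hit is deep. Therefore
\[
D\le2p_t(u+1)\ \text{ without a hit},\qquad D\le\gamma u^2\ \text{ at a hit},\qquad D\le-16-\frac{u^2}2\ \text{ at a deep hit}.
\]

If $u\le-1$, any hit has $\eta\le1$, and $D\le0$ in all cases. Let $u>-1$, and let $\pi\ge\min(1,p_t(u+2)/2)$ be the conditional probability of a deep hit. If $\pi=1$, then again $D\le0$. Otherwise $2p_t(u+1)\le4\pi$, and a hit has probability at most $\Gamma\pi$ by Eq.~\ref{eq:doubling}. Using $e^y\le1+2y$ on $[0,1]$ and $1-e^{-y}\ge\frac12\min(1,y)$ for $y\ge0$,
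\[
\E[e^{\lambda D}\mid\F_t]\le1+\pi\Big(8\lambda+2\Gamma\gamma\lambda u^2-\tfrac12\min\big(1,\,16\lambda+\lambda u^2/2\big)\Big).
\]
The bracket is nonpositive, since $8\lambda\le\frac14$, $2\Gamma\gamma\lambda u^2\le\frac14$ and $2\Gamma\gamma\le\frac14$.

Thus $e^{\lambda\Psi_t}$, stopped when $\Phi_t$ first exceeds $\beta^2$, is a supermartingale. By Ville's inequality, with probability at least $1-\delta$, up to and including that time,
\[
\Phi_t+\sum_{s<t}p_s\le1+25\bar N+\frac{\log(1/\delta)}\lambda\le\beta^2 .
\]
On this event the process is never stopped, and $\sum_{t\le T}p_t\le\beta^2$. By optimism, the regret of round $t$ is at most $\min(2,2\beta w_t)$. As $\beta\ge A$, this is at most $2\beta/T+2\beta p_t/A$. Summing gives $\Reg_T\le2\beta+2\beta^3/A\le4\beta^3/A$.
\end{proof}

\section{Discussion and perspectives}
The first conclusion is that the advantage of the max-min criterion does not depend on repeating arms. Under the lower-tail assumption of \citet{GST}, the regret remains polylogarithmic in the horizon with adversarial arm sets and adversarial noise distributions. The linear structure has two costs, both unavoidable: a factor $\sqrt d$ compared with $d$ separate arms, and the need for some knowledge of the tail. The second conclusion is that one quantity, $\M$, governs the regret for all lower tails. These results are theoretical; the constants have not been optimized and no experiments are reported.

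Three questions remain open. The first concerns horizons beyond $e^{\sqrt d}$, where the expected-regret bound of \Lin\ has a term of order $(d/A)\log^2T$ that the lower bound does not match. The second is whether the $d^{3/2}$ rate can be reached in polynomial time without the doubling condition. The third concerns concave floors, which arise whenever the reward is concave in the decision for each scenario. There the optimal dependence on the dimension is unknown.

\end{document}
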